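# The Optimal Overfitting Peak of Linear Echo State Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couillet, Wainrib, Sevi and Tiomoko Ali computed the test error of a noisy linear echo state network with $n$ nodes, trained by least squares over $T>n$ steps. For bi-orthogonally invariant connectivity it blows up as $(1-c)^{-1}$, where $c=n/T$. We determine how far this blow-up can be reduced by the choice of the network. Let $V$ be the test error caused by fitting a white, unpredictable component of the target. Every network with correlation time $o(T)$ has $V\ge c/(1-c)-o(1)$. Nevertheless, an explicit scaled orthogonal reservoir has $V=O(\log\frac1{1-c})$ as $c\uparrow1$, uniformly in $n$. No stable reservoir, and indeed no stationary Gaussian design, does better by more than a constant factor.

## 1. Introduction

An echo state network (ESN) feeds a signal into a fixed recurrent reservoir and learns only a linear readout of its state. For linear reservoirs with internal noise, Couillet, Wainrib, Sevi and Tiomoko Ali [CWST16] derived deterministic equivalents of the training and test mean-square errors (MSE), assuming that the connectivity matrix $W$ is a contraction. For bi-orthogonally invariant $W$, their Corollary 3 contains a factor $(1-c)^{-1}$, and they stress how badly a network of size close to $T$ then performs on test data. Their general formula depends on $W$, so one may ask whether another reservoir escapes this factor.

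The factor is the double descent peak of least squares [HMRT22]. With independent, identically distributed samples it cannot be avoided: Mourtada [Mou22] proved that the quantity $V$ below is at least $n/(T-n+1)$ for every distribution of the samples. Sharp asymptotics for dependent samples are known when the covariance factors into a spatial and a temporal part [AZP24, MH24]. In that model, correlations raise the peak when the label noise is white [AZP24]. Worst-case rates for learning from trajectories are given in [TFS24]. The absence of a peak reported for ESNs in [MTLL25] concerns independent training sequences whose states have low effective rank. To our knowledge, no stationary Gaussian design of full rank was known to beat the pole.

We study a single training trajectory driven by a stationary Gaussian input. Our findings are as follows.

1. The value $c/(1-c)$ is optimal among all networks whose correlation time is small compared with $T$. This includes all contractions of norm bounded away from one, throughout the noise range considered in [CWST16].
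2. Outside this class, the pole can be replaced by a logarithm. The example is a bank of uncoupled oscillators. It works even when the input dominates the noise in every direction of the state space.
3. The logarithm is optimal among all networks, with no condition on $W$ other than stability.
4. The test formula of [CWST16] cannot be extended to $1-\|W\|\asymp1/T$. There it can overestimate the mean test error by an arbitrarily large factor.

Section 2 states the three theorems. Section 3 applies them to the setting of [CWST16], and Section 4 lists what remains open. The theorems are proved in the appendices.

*Notations.* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\rho(\cdot)$ for the spectral radius. The letters $C$ and $c_0$ denote large and small absolute constants, which may change from line to line.

## 2. Main Results

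The state $x_t\in\mathbb R^n$ obeys
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z,$$
with $\eta>0$ and independent $\varepsilon_t\sim\mathcal N(0,I_n)$.

**Assumption 1** (Stationary regime). *We have $\rho(W)<1$. The input $u$ is a centered stationary Gaussian sequence independent of the noise, and $x$ is the stationary solution.*

We call $u$ *white* if its entries are independent $\mathcal N(0,1)$. Put $\Sigma=\mathrm E[x_0x_0^{\mathsf T}]$ and $X=[x_0,\dots,x_{T-1}]$, with $n<T$. Given a target $r\in\mathbb R^T$, the readout is $\omega=(XX^{\mathsf T})^{-1}Xr$. The test MSE is $\hat E=\|\hat r-\hat X^{\mathsf T}\omega\|^2/\hat T$, where $\hat X$ comes from an independent run of length $\hat T$.

**Assumption 2** (Targets). *We have $r=r^0+s\zeta$ and $\hat r=\hat r^0+s\hat\zeta$. Here $r^0$ and $\hat r^0$ are arbitrary functions of the respective runs, and $\zeta,\hat\zeta$ are standard Gaussian vectors independent of everything else.*

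**Lemma 1** (Overfitting factor). *Let $\hat E^0$ be the test MSE when $s=0$. Then*
$$\mathrm E[\hat E]=\mathrm E[\hat E^0]+s^2(1+V),\qquad V\equiv\mathrm E\operatorname{tr}\Sigma(XX^{\mathsf T})^{-1}.$$

This follows by averaging first over $\zeta,\hat\zeta$ and then over $\hat X$. Jensen's inequality gives $V\ge n/T$. For $W=0$, white input and $T>n+1$, the columns of $X$ are independent and $V=n/(T-n-1)$. For bi-orthogonally invariant $W$ and a purely white target, Corollary 3 of [CWST16] likewise gives $1+V\approx(1-c)^{-1}$.

**Remark 1** (Other readouts). If $r^0=X^{\mathsf T}\omega_0$ and $\hat r^0=\hat X^{\mathsf T}\omega_0$, then $\hat E^0=0$. In that case $s^2V$ is the minimax excess error over all readouts, when $\omega_0$ is unrestricted. Indeed, under the prior $\omega_0\sim\mathcal N(0,s^2\gamma^{-1}I)$ the Bayes excess error is $s^2\,\mathrm E\operatorname{tr}\Sigma(XX^{\mathsf T}+\gamma I)^{-1}$, which increases to $s^2V$ as $\gamma\downarrow0$. This is the argument of [Mou22, Theorem 1].

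### 2.1. Lower Bounds

Define the *correlation time* $\tau\in[1,T]$ as the smallest number such that
$$\operatorname{Var}\Big(\sum_{t=0}^{T-1}a_t^{\mathsf T}x_t\Big)\le\tau\sum_{t=0}^{T-1}a_t^{\mathsf T}\Sigma a_t\qquad\text{for all }a_t\in\mathbb R^n.$$

**Theorem 1** (Short memory forces the pole). *Under Assumption 1,*
$$1+V\ge\Big(1-\frac nT+3\Big(\frac\tau T\Big)^{1/4}\Big)^{-1}.$$

When $\tau$ is comparable to $T$, this says little. The next bound holds regardless of $\tau$.

**Theorem 2** (Universal lower bound). *Under Assumption 1,*
$$V\ge\frac{n}{60\,T}\log\frac{n}{8(T-n)}.$$

Both proofs use only that $x$ is centered, stationary and Gaussian, and that $XX^{\mathsf T}$ is almost surely invertible.

### 2.2. A Reservoir with a Logarithmic Peak

Let $n$ be even, and let $b_0$ be a large absolute constant. Let $b$ be the smallest power of two with $b\ge\max\{b_0,\,2T/(T-n)\}$, and set
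$$\kappa=b^{-50},\qquad\sigma=1-\kappa/T.$$
Choose any set $J$ of $n/2$ integers in $[b^4,T/2-b^4]$, none divisible by $b$. Define
$$W=\sigma\bigoplus_{j\in J}\begin{pmatrix}\cos\frac{2\pi j}T&-\sin\frac{2\pi j}T\\ \sin\frac{2\pi j}T&\cos\frac{2\pi j}T\end{pmatrix},\qquad m=\alpha\sqrt{\tfrac2n}\,(1,0,1,0,\dots,1,0)^{\mathsf T},\tag{1}$$
where $\alpha=\|m\|\in[0,1]$.

**Theorem 3** (Logarithmic peak). *There is an absolute constant $C_0$ with the following property. Let $n$ be even and $T-n\ge C_0T^{4/5}$. Then a set $J$ as above exists. For white input, every $\alpha\in[0,1]$ and every $\eta^2\ge(1-n/T)/n$, the network (1) satisfies*
$$V\le C_0\log\frac{2T}{T-n}.$$

Combining Theorems 2 and 3 with $V\ge n/T$ gives the main conclusion.

**Corollary 1** (Optimal peak). *Let $u$ be white and $\eta^2\ge1/n$. Let $V^\star$ be the infimum of $V$ over all $W$ with $\rho(W)<1$ and all unit vectors $m$. If $n$ is even and $n/T\to c\in[\frac12,1)$, then*
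$$c_0\log\frac1{1-c}\le\liminf V^\star\le\limsup V^\star\le C\log\frac1{1-c}.$$

**Remark 2** (Where the logarithm comes from). Heuristically, the nodes of (1) trace almost orthogonal sinusoids over the training window. Their amplitudes $g_j$ are complex Gaussian, so $V\approx T^{-1}\sum_j2|g_j|^{-2}$. The mean of $|g_j|^{-2}$ diverges only logarithmically. Each oscillator also leaks a little energy into the unused frequencies, which cuts off the divergence. The difficulty is to make this uniform in $n$, since the leakage decays slowly and couples all the oscillators.

**Remark 3** (All nodes carry signal). Take $\alpha=1$ and $\eta^2=(1-n/T)/n$. By (8) below, in every direction of $\mathbb R^n$ the input contributes at least $T/(2(T-n))$ times as much variance as the noise. The low peak is therefore not obtained by padding a small network with idle nodes.

## 3. Applications

### 3.1. Contractive $W$

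**Proposition 1** (Correlation time of a contraction). *Let $\|W\|<1$ and $\delta=1-\|W\|$. If $u$ has spectral density at most that of a white input, then $\tau\le2(1+\|m\|^2/\eta^2)/\delta$. If $u$ is white, then $\tau\le(6+2\log_+(\|m\|/\eta))/\delta$.*

*Proof.* For $a\in\mathbb C^n$ put $a_k=(W^{\mathsf T})^ka$. The spectral density of $a^{\mathsf T}x_t$ at $\theta$ is at most
$$\eta^2\Big(\sum_{k\ge0}\|a_k\|\Big)^2+\Big|\sum_{k\ge0}e^{ik\theta}m^{\mathsf T}a_k\Big|^2.$$
It suffices to bound this by the claimed multiple of $a^*\Sigma a$. Since $\|a_{k+1}\|\le(1-\delta)\|a_k\|$, we have $(\sum\|a_k\|)^2\le(2/\delta)\sum\|a_k\|^2$. Also $a^*\Sigma a\ge\eta^2\sum\|a_k\|^2$. This gives the first bound.

For white input, $a^*\Sigma a=\sum_k(\eta^2\|a_k\|^2+|m^{\mathsf T}a_k|^2)$. Split the second sum in the display at $\ell=\lceil\delta^{-1}\log_+(\|m\|/\eta)\rceil$. Its square is at most $2\ell\sum|m^{\mathsf T}a_k|^2+2\eta^2(\sum\|a_k\|)^2$. Hence $\tau\le\max\{2\ell,6/\delta\}$. ∎

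**Corollary 2** (Optimality of the invariant models). *Let $n/T\to c<1$ and $\|m\|\le1$. Suppose that $u$ has uniformly bounded spectral density and $T\delta\min(1,\eta^2)\to\infty$, or that $u$ is white and $T\delta/\log(2+1/\eta)\to\infty$. Then $\liminf V\ge c/(1-c)$.*

For fixed $\delta$, this covers the whole range $\eta^2\gg n^{-1/2}$ of [CWST16]. For fixed $\eta$, it covers every $\delta\gg1/T$. The example (1) has $\delta=\kappa/T$, so this scale is sharp.

### 3.2. Orthogonal $W$ at the Edge of Stability

The matrix (1) satisfies $\|W\|<1$ for every $n$. Even so, the deterministic equivalent of [CWST16] does not describe it.

**Corollary 3** (Failure of the test formula). *Take the network (1) with $\alpha=0$, under the hypotheses of Theorem 3. Take the targets $r=\zeta$ and $\hat r=\hat\zeta$, and put $c=n/T$. The mean test MSE is at most $1+C_0\log\frac2{1-c}$. The right-hand side of [CWST16, Corollary 2], averaged over the targets, is at least $\frac1{1-c}$.*

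*Proof.* The first claim is Lemma 1 with Theorem 3. For the second we use the notation of [CWST16]. Let $\mathcal S(B)=\{T^{-1}\operatorname{tr}S_{i-j}B\}_{i,j}$, and let $\mathcal S^*$ be its adjoint on symmetric matrices. Without input, their equations read
$$\mathcal R=\mathcal S(\mathcal Q)\succeq0,\qquad\tilde{\mathcal Q}=(I+\mathcal R)^{-1},\qquad\mathcal Q^{-1}=\mathcal S^*(\tilde{\mathcal Q}),$$
$$\mathcal G=\mathcal S(\mathcal Q[S_0+\tilde{\mathcal G}]\mathcal Q),\qquad\tilde{\mathcal G}=\mathcal S^*(\tilde{\mathcal Q}\mathcal G\tilde{\mathcal Q}).$$
The averaged formula is $1+T^{-1}\operatorname{tr}\tilde{\mathcal Q}\mathcal G\tilde{\mathcal Q}$. By adjointness,
$$\operatorname{tr}\mathcal G\tilde{\mathcal Q}=\operatorname{tr}\mathcal Q(S_0+\tilde{\mathcal G})=\operatorname{tr}\mathcal R+\operatorname{tr}\mathcal R\tilde{\mathcal Q}\mathcal G\tilde{\mathcal Q},$$
so $\operatorname{tr}\tilde{\mathcal Q}\mathcal G\tilde{\mathcal Q}=\operatorname{tr}\mathcal R$. Likewise $\operatorname{tr}\mathcal R\tilde{\mathcal Q}=n$, so $\operatorname{tr}\tilde{\mathcal Q}=T-n$. Jensen's inequality gives $1+T^{-1}\operatorname{tr}\mathcal R\ge T/(T-n)$. ∎

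## 4. Concluding Remarks

The factor $(1-c)^{-1}$ of [CWST16] cannot be improved in the regime studied there. It can be improved exponentially, and no further, by reservoirs whose memory is as long as the training window. In particular, one trajectory of a Gaussian Markov chain can be a far better regression design than the same number of independent samples from any distribution.

The results have limits. The constants in Corollary 1 do not match. The exponent in $\kappa=b^{-50}$ was chosen to shorten the proof, and it makes the gain asymptotic rather than practical. Theorem 3 controls the term $s^2(1+V)$ of Lemma 1. This is the whole error in the setting of Remark 1, but we make no claim about $\hat E^0$ for other tasks. The sharp constant and the case $n>T$ remain open.

## Appendix A. Proof of Theorem 1

We use Gaussian integration by parts and concentration, as in [PS11, CWST16]. If a centered Gaussian vector $G$ has covariance at most $v^2I$ and $f$ is $L$-Lipschitz, then
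$$\operatorname{Var}f(G)\le v^2L^2,\qquad\mathrm P\big(f(G)>\mathrm Ef(G)+t\big)\le e^{-t^2/(2v^2L^2)}.$$
The small parameter $v$ below is the one used in [BBvH23], and the final convexity step follows [Mou22]. Stationarity enters through one identity, which is also the key to Appendix B.

**Lemma 2** (Time reversal). *For an $n\times T$ matrix $N$ with columns $\nu_t$, put $\ell(N)=\sum_t\nu_t^{\mathsf T}x_{T-1-t}$. For deterministic $N,N'$,*
$$\mathrm E\operatorname{tr}(X^{\mathsf T}NX^{\mathsf T}N')=\mathrm E[\ell(N)\ell(N')].$$
*In particular, $\mathrm E\operatorname{tr}(X^{\mathsf T}N)^2\ge0$.*

*Proof.* The left side is $\sum_{s,t}\nu_t^{\mathsf T}\mathrm E[x_sx_t^{\mathsf T}]\nu'_s$, and $\mathrm E[x_sx_t^{\mathsf T}]=\mathrm E[x_{T-1-t}x_{T-1-s}^{\mathsf T}]$. ∎

Assume $V<\infty$. Write $Y=(T\Sigma)^{-1/2}X=\sum_ig_iA_i$ with independent standard Gaussians $g_i$, and let $y_t$ be the columns of $Y$. Then $\sum_iA_iA_i^{\mathsf T}=I$. The covariance of the entries of $Y$ has norm $v^2=\tau/T$ and trace $n$. For $\gamma>0$ put
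$$Q=(YY^{\mathsf T}+\gamma I)^{-1},\quad K=QY,\quad P=I-Y^{\mathsf T}K,\quad R=\sum_iA_i^{\mathsf T}QA_i.$$
We have $0\preceq P\preceq I$, $\operatorname{tr}P=T-n+\gamma\operatorname{tr}Q$ and $\|K\|_F^2\le\operatorname{tr}Q=\operatorname{tr}R$. Also $\mathrm E\operatorname{tr}Q\le TV$.

Since $\partial K/\partial g_i=QA_iP-KA_i^{\mathsf T}K$, integration by parts gives
$$I-\mathrm EP=\mathrm E[RP]-\mathrm E\sum_i(A_i^{\mathsf T}K)^2.$$
With $\Phi=(I+\mathrm ER)^{-1}$, it follows that
$$\mathrm E\operatorname{tr}P=\operatorname{tr}\Phi-\mathrm E\operatorname{tr}\Phi(R-\mathrm ER)P+\mathrm E\sum_i\operatorname{tr}(A_i^{\mathsf T}KA_i^{\mathsf T}K\Phi).\tag{2}$$

We bound the three terms in turn. Jensen's inequality gives $\operatorname{tr}\Phi\ge T/(1+V)$.

The map $Y\mapsto Q$ is $\gamma^{-3/2}$-Lipschitz in Frobenius norm, and $R_{st}=\operatorname{tr}(Q\,\mathrm E[y_ty_s^{\mathsf T}])$. Hence
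$$\mathrm E\|R-\mathrm ER\|_F^2\le v^2\gamma^{-3}\sum_{s,t}\|\mathrm E[y_ty_s^{\mathsf T}]\|_F^2\le v^4\gamma^{-3}n.$$
The second term of (2) is therefore at most $Tv^2\gamma^{-3/2}$ in absolute value.

Lemma 2 and Cauchy–Schwarz give $|\sum_i\operatorname{tr}(A_i^{\mathsf T}NA_i^{\mathsf T}N')|\le v^2\|N\|_F\|N'\|_F$ for all $N,N'$. So the third term is at most $v^2TV$ in absolute value. Altogether,
$$\frac1{1+V}\le1-\frac nT+(\gamma+v^2)V+v^2\gamma^{-3/2}.$$
Put $\epsilon=v^{1/2}\le1$. If $1+V\ge1/\epsilon$, there is nothing to prove. Otherwise take $\gamma=\epsilon^2$. The three error terms are then each at most $\epsilon$. ∎

## Appendix B. Proof of Theorem 2

The proof compares an exact identity for a Gaussian matrix pencil with an upper bound valid at every scale. Rotation invariance of such pencils is a classical tool [EKS94]. We use two published inequalities.

- Mirsky's inequality [Mir60]: the ordered singular values satisfy $\sum_i|s_i(M)-s_i(M')|\le\|M-M'\|_*$.
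- The noncommutative Khintchine inequality [Buc01]: a centered Gaussian symmetric matrix $S$ satisfies $\mathrm E\operatorname{tr}S^{2p}\le(2p-1)!!\,\operatorname{tr}(\mathrm ES^2)^p$ for integers $p\ge1$.

Assume $V<\infty$ and put $k=T-n$. Let $\hat X$ be an independent copy of $X$, and let $\hat{\mathrm E}$ denote expectation over $\hat X$ alone. Define
$$K=X^{\mathsf T}(XX^{\mathsf T})^{-1},\quad\Pi=KX,\quad Y=K\hat X,\quad\Lambda=\hat{\mathrm E}[YY^{\mathsf T}+Y^{\mathsf T}Y].$$
The eigenvalues $\lambda_i$ of $\Lambda$ satisfy $\mathrm E\sum_i\lambda_i=2TV$.

**An identity.** Fix $t>0$. The matrix $\Pi+tY=K(X+t\hat X)$ has rank $n$. The product of its nonzero squared singular values is
$$\Delta_t=\det\big((X+t\hat X)(X+t\hat X)^{\mathsf T}\big)\big/\det(XX^{\mathsf T}).$$
The matrix $X+t\hat X$ has the law of $\sqrt{1+t^2}\,X$. The logarithm of a nonzero polynomial in Gaussian variables is integrable. Therefore
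$$\mathrm E\log\Delta_t=n\log(1+t^2).\tag{3}$$

**Truncation.** Let $\psi(y)=\max\{2\log y,-2\}$, which is $2e$-Lipschitz, and let $\Psi(M)=\sum_{i=1}^T\psi(s_i(M))$. Then $\log\Delta_t\le\Psi(\Pi+tY)+2k$.

Let $\Pi_0$ be the spectral projector of $\Lambda$ for the eigenvalues with $t^2\lambda_i\le1$. Put $\Pi_1=I-\Pi_0$ and $Z=t\Pi_0Y\Pi_0$. Mirsky's inequality gives
$$\Psi(\Pi+tY)\le\Psi(I+Z)+2e\big(k+t\|\Pi_1Y\|_*+t\|Y\Pi_1\|_*\big).$$
By concavity and monotonicity of the trace of the square root, each of the two nuclear norms has $\hat{\mathrm E}$-mean at most $\operatorname{tr}(\Pi_1\Lambda)^{1/2}$. Hence
$$\hat{\mathrm E}\log\Delta_t\le8k+11\sum_{t^2\lambda_i>1}(t^2\lambda_i)^{1/2}+\hat{\mathrm E}\,\Psi(I+Z).\tag{4}$$

**The truncated part.** For $y\ge0$ and $h=y^2-1$ we have $\psi(y)\le h-h^2/2+h^3/3$. Indeed, this cubic dominates $\log(1+h)$, is increasing, and equals $-11/6$ at $h=-1$.

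Apply this bound to the eigenvalues of $(I+Z)(I+Z)^{\mathsf T}-I=S+D$, where $S=Z+Z^{\mathsf T}$ and $D=ZZ^{\mathsf T}$. Odd terms in $Z$ have mean zero. Moreover $\frac12\operatorname{tr}S^2=\operatorname{tr}Z^2+\operatorname{tr}D$, and $\operatorname{tr}S^2D\le4\operatorname{tr}D^2$ by Hölder's inequality. Thus
$$\hat{\mathrm E}\,\Psi(I+Z)\le-\hat{\mathrm E}\operatorname{tr}Z^2+\tfrac72\,\hat{\mathrm E}\operatorname{tr}D^2+\tfrac13\,\hat{\mathrm E}\operatorname{tr}D^3.$$
The first term is nonpositive, by Lemma 2 applied to $\hat X$ with $N=tK^{\mathsf T}\Pi_0$.

For the others, apply the Khintchine inequality to $\left(\begin{smallmatrix}0&Z\\Z^{\mathsf T}&0\end{smallmatrix}\right)$. Since $\hat{\mathrm E}[ZZ^{\mathsf T}+Z^{\mathsf T}Z]\preceq t^2\Pi_0\Lambda$, it gives $\hat{\mathrm E}\operatorname{tr}D^p\le\frac12(2p-1)!!\operatorname{tr}(t^2\Pi_0\Lambda)^p$ for $p=2,3$. Consequently
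$$\hat{\mathrm E}\,\Psi(I+Z)\le8\sum_{t^2\lambda_i\le1}(t^2\lambda_i)^2.\tag{5}$$

**Integration over scales.** Let $f(y)=8y^2$ for $y\le1$ and $f(y)=11\sqrt y$ for $y>1$, so that $\int_0^\infty f(y)y^{-2}\,dy=30$. By (3)–(5), for every $y=t^2>0$,
$$n\log(1+y)-8k\le\mathrm E\sum_if(y\lambda_i).$$
Integrate against $y^{-2}dy$ over $[y_0,\infty)$, where $y_0=e^{8k/n}-1$. The right side is at most $60\,TV$. The left side equals
$$n\log(1+1/y_0)=-n\log(1-e^{-8k/n})\ge n\log\frac n{8k}.\qquad∎$$

## Appendix C. Proof of Theorem 3

In the Fourier basis, the state matrix is a random diagonal matrix plus a small coupling that decays like the inverse distance. We play the diagonal randomness against the coupling, an idea taken from the localization proof of Aizenman and Molchanov [AM93]. Their moments are fractional, whereas we need a second moment. To obtain it we show that the kernel of the matrix is spread over all frequencies, using a commutator trace formula of the kind that computes an index in [ASS94].

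Throughout, $C$ and $c_0$ do not depend on $b_0$, which is taken large enough.

### C.1. Fourier representation

If $C_0$ is large in terms of $b_0$, then $T-n\ge16b^4$. The number of admissible integers is then at least $T/2-2b^4-T/(2b)\ge n/2$, so $J$ exists.

Regard $\mathcal J=J\cup(-J)$ as a subset of $\mathbb Z_T$. Write $|d|$ for the cyclic distance from $d$ to $0$, and $\mathrm e(d)=e^{2\pi id/T}$. By construction,
$$\text{any }b\text{ consecutive residues include one outside }\mathcal J,\qquad|2j|\ge b^4\quad(j\in J).\tag{6}$$

Combine the two nodes of block $j$ into one complex coordinate, and rescale all blocks by the same constant. This gives
$$z_j(t)=\sigma\,\mathrm e(j)z_j(t-1)+\sqrt{1-\sigma^2}\,\big(\sqrt\nu\,\varepsilon_j(t)+\sqrt{1-\nu}\,u_t\big),\qquad z_{-j}=\bar z_j.\tag{7}$$
The $\varepsilon_j(t)$, $j\in J$, are independent standard circular Gaussians, and $\nu=n\eta^2/(\alpha^2+n\eta^2)\in[1/b,1]$. The covariance of $(z_j(t))_{j\in\mathcal J}$ is
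$$\Sigma_z=\nu I+(1-\nu)\Gamma,\qquad\tfrac12I\preceq\Gamma\preceq2I.\tag{8}$$
Indeed, $\Gamma_{ij}=(1-\sigma^2)\sum_{k\ge0}\sigma^{2k}\mathrm e((i-j)k)$. This is a principal submatrix of a circulant whose eigenvalues have mean one and are proportional to $\sigma^{2k}$, $0\le k<T$.

Define
$$Z_{jl}=\frac1T\sum_{t=0}^{T-1}z_j(t)\mathrm e(-lt)\quad(j\in\mathcal J,\ l\in\mathbb Z_T),\qquad Q=(ZZ^*)^{-1}.$$
By Parseval's identity and (8), $V\le(2/T)\,\mathrm E\operatorname{tr}Q$. It therefore suffices to prove
$$\mathcal V\equiv n+\mathrm E\operatorname{tr}Q\le Cn\log b.\tag{9}$$

Taking the Fourier transform of (7) gives
$$Z_{jl}=\sqrt\kappa\,a_{l-j}\big(\sqrt\nu\,\xi_{jl}+\sqrt{1-\nu}\,\tilde u_l+h_j\big),\qquad a_d=\frac{\sqrt{1+\sigma}}{T(1-\sigma\mathrm e(-d))}.\tag{10}$$
Here $\xi_{j\cdot}$ and $\tilde u$ are the unitary Fourier transforms of $\varepsilon_j$ and $u$ on the training window, and
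$$h_j=\frac{\sigma\,\mathrm e(j)\,(z_j(-1)-z_j(T-1))}{\sqrt{\kappa(1+\sigma)}}.$$
Rows in $-J$ are obtained by conjugation: $Z_{-j,-l}=\overline{Z_{jl}}$.

Since $\mathrm e(jT)=1$, the vector $z(-1)-z(T-1)$ has covariance $2(1-\sigma^T)\Sigma_z\preceq4\kappa I$. So the real Gaussian vector $G$ formed from $(\xi,\tilde u,h)$ has covariance at most $CI$. Every use of concentration below refers to $G$.

We have $|a_d|\le1/|d|$ for $d\ne0$. The matrix $H_{jl}=a_{l-j}\mathbf 1_{l\ne j}$ has norm at most $\sqrt2$. To see this, note that the circulant $(a_{l-j})$ has eigenvalues $\sqrt{1+\sigma}\,\sigma^k/(1-\sigma^T)$, $0\le k<T$, and that deleting its diagonal subtracts their mean.

Let $B$ be $Z$ with its entries $Z_{jj}$ set to zero. For $j\in J$, let $F_j$ be the $T\times2$ matrix selecting the columns $\pm j$, and put
$$g_j=Z_{jj},\qquad q_j=Q_{jj}+Q_{-j,-j},\qquad\beta_j=\|Q^{1/2}BF_j\|_F^2.$$
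Let $P$ be the orthogonal projector onto $\ker Z$. Let $P_j\succeq P$ be the corresponding projector after the rows $\pm j$ are deleted. It is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by the input and the noises of the other blocks. Two deterministic inequalities hold:
$$|g_j|^2q_j\le4+2\beta_j,\qquad p_j\equiv\|(I-P_j)F_j\|_F^2\le\beta_j.\tag{11}$$
The first follows from $\|Q^{1/2}ZF_j\|_F^2\le2$. For the second, $ZF_j$ and $BF_j$ agree outside the rows $\pm j$, and $y_1^*A_{11}^{-1}y_1\le y^*A^{-1}y$ for any positive definite block matrix $A$.

### C.2. The coupling

The norm of $B$ is not bounded uniformly in $n$, so we control it with local weights.

**Lemma 3** (Local weights). *There are seminorms $\sqrt{\Omega_j}$ of $G$, $j\in J$, with $\mathrm E\Omega_j\le C$ and $\sum_j\Omega_j\le C\|G\|^2$, such that*
$$\sum_{j:\,\Omega_j\le b}\beta_j\le C\kappa\sum_{j\in J}(b+\Omega_j^+)\,q_j,\qquad\Omega_j^+\equiv\Omega_j\mathbf 1_{\Omega_j>b}.$$

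*Proof.* Let $N_{jl}=H_{jl}\xi_{jl}$, and let $N_k$ keep the entries of $N$ with $2^k\le|l-j|<2^{k+1}$. Partition $J$ by dyadic intervals of length $2^k$. Let $S_k(j)$ be the class of $j$, and let $N_{k,S}$ denote the rows $S$ of $N_k$.

This block has at most $2^k$ rows and $5\cdot2^k$ nonzero columns. Its entries are independent centered Gaussians of standard deviation at most $2^{-k}$. The usual bound on the norm of such a matrix [Ver18, Theorem 4.4.5] gives $\mathrm E\|N_{k,S}\|^2\le C2^{-k}$. Set
$$\Omega_j=|\tilde u_j|^2+|h_j|^2+\sum_{k\ge0}2^{k/2}\|N_{k,S_k(j)}\|^2.$$
Then $\mathrm E\Omega_j\le C$. Also $\sum_j2^{k/2}\|N_{k,S_k(j)}\|^2\le2^{3k/2}\|N_k\|_F^2\le2^{-k/2}\|\xi\|_F^2$, which gives the bound on $\sum_j\Omega_j$.

The block $N_{k,-S}$ has the same norm as $N_{k,S}$, and each column meets at most $C$ blocks of $N_k$. By Cauchy–Schwarz in $k$,
$$\|N^*y\|^2\le C\sum_k2^{k/2}\|N_k^*y\|^2\le C\sum_{j\in J}\Omega_j\big(|y_j|^2+|y_{-j}|^2\big).$$
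Hence $\|Q^{1/2}N\|_F^2\le C\sum_j\Omega_jq_j$. Since $\|H\|^2\le2$, we also have
$$\|Q^{1/2}\operatorname{diag}(h)H\|_F^2\le2\sum_j\Omega_jq_j,\qquad\sum_{j:\,\Omega_j\le b}|\tilde u_j|^2\|Q^{1/2}HF_j\|_F^2\le2b\operatorname{tr}Q.$$
By (10), $B=\sqrt\kappa\,\big(\sqrt\nu N+\sqrt{1-\nu}\,H\operatorname{diag}(\tilde u)+\operatorname{diag}(h)H\big)$, and the claim follows. ∎

The map $G\mapsto(\sqrt{\Omega_j})_j$ is $C$-Lipschitz into $\ell^2$. Put $\Theta_j=(\sqrt{\Omega_j}-\sqrt b/2)_+$. Then $\Omega_j^+\le4\Theta_j^2$, and concentration gives
$$\mathrm E\Theta_j^p\le Ce^{-c_0b}\qquad(1\le p\le8).\tag{12}$$

### C.3. The kernel is spread over the frequencies

A *scale* is a power of two $w$ with $b^2\le w<T$. Let $I(j,w)=\{l:|l-j|\le w\}$. Call this window *deficient* if
$$\sum_{l\in I(j,w)}P_{ll}<\frac w{4b}.$$
At the largest scale the window is all of $\mathbb Z_T$. It is not deficient, because $\operatorname{tr}P=T-n\ge2T/b$.

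Let $w_j$ be the smallest scale such that no $I(j,w)$ with $w\ge w_j$ is deficient. Define $w_j'$ in the same way from $P_j$. Then $w'_j\le w_j$, and $w'_j$ is $\mathcal F_j$-measurable.

**Lemma 4** (Deficient windows are costly).
$$\mathrm E\sum_{j\in J}w_j\big(\mathbf 1_{w_j>b^2}+\kappa^{-4}(\Omega_j^+)^2\big)\le C\kappa b^2\,\mathcal V.$$

*Proof.* Fix a window $I=I(j,w)$ with $w<T/2$. Put $\phi(l)=(1-|l-j|/w)_+$ and $\Delta_{il}=(\phi(l)-\phi(i))Z_{il}$. With $K=Z^*Q$ we have $ZK=I_n$ and $KZ=I_T-P$. Cyclicity of the trace gives
$$\sum_l\phi(l)P_{ll}=\sum_{l\notin\mathcal J}\phi(l)-\operatorname{tr}(\Delta K).$$
By (6), the sum on the right is at least $w/(2b)$. Moreover $\Delta_{il}=0$ unless $i\in I$ or $l\in I$. A deficient window therefore satisfies
$$\Big(\frac w{4b}\Big)^2\le\|\Delta\|_F^2\,\mu(I),\qquad\mu(I)\equiv\sum_{i\in I\text{ or }l\in I}|K_{li}|^2.\tag{13}$$
For any family of disjoint windows, $\sum\mu(I)\le2\|K\|_F^2=2\operatorname{tr}Q$.

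Call the window *tame* if
$$\|\Delta\|_F^2\le C_1\kappa\qquad\text{and}\qquad\sum_{i\in I(j,2w)\cap J}(\Omega_i^+)^2\le\kappa^4w,$$
where $C_1$ is a large absolute constant. We show that this fails rarely.

We have $|\phi(l)-\phi(i)|\,|a_{l-i}|\le\min\{1/w,1/|l-i|\}$. The squares of these numbers sum to at most $C/w$ along any row or column. By (10), $\mathrm E\|\Delta\|_F^2\le C\kappa$, and $\|\Delta\|_F$ is $C\sqrt{\kappa/w}$-Lipschitz. So the first condition fails with probability at most $e^{-w}$.

If the second condition fails, then $\Xi\equiv(\sum_{i\in I(j,2w)\cap J}\Theta_i^4)^{1/4}$ exceeds $\kappa w^{1/4}/2$. The function $\Xi$ is $C$-Lipschitz, and $\mathrm E\Xi^4\le Cwe^{-c_0b}$ by (12). By Markov's inequality and concentration, the failure probability is at most
$$\min\big\{C\kappa^{-4}e^{-c_0b},\ \exp(-c_0\kappa^2\sqrt w)\big\}.$$
Use the first bound for $w\le\kappa^{-6}$ and the second for larger $w$. For large $b_0$ this yields
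$$\sum_ww\,\mathrm P\big(I(j,w)\text{ is not tame}\big)^{1/2}\le\kappa.\tag{14}$$

Now divide the indices $j$ into three classes. Those with $w_j=b^2$ contribute at most $\kappa n$ to the expectation, by (12). Those with $w_j>b^2$ and $I(j,w_j/2)$ not tame contribute at most $C\kappa n$, by Cauchy–Schwarz, (12) and (14).

For the remaining indices, $I(j,w_j/2)$ is tame and deficient. Select disjoint windows greedily from this family, in order of decreasing size. Every remaining $j$ then lies in $I(j',2w)$ for some selected $I(j',w)$ with $w_j\le2w$. Their total contribution is at most
$$\sum_{\text{selected}}2w\big((4w+1)+w\big)\le12\sum_{\text{selected}}w^2\le C\kappa b^2\operatorname{tr}Q,$$
by tameness and (13). ∎

### C.4. One oscillator given the others

**Lemma 5** (Conditional moments). *For $j\in J$,*
$$\mathrm E[q_j^{56}\mid\mathcal F_j]^{1/56}\le Cb^3w_j'/\kappa.$$
*The density of $g_j$ is at most $C$, and its conditional density given $\mathcal F_j$ is at most $Cb$.*

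*Proof.* Given $\mathcal F_j$, the random part of $z_j(t)$ is $\sqrt\nu\,\mathrm e(jt)y(t)$. Here $y$ is a stationary circular autoregression with coefficient $\sigma$ and unit variance. Write $y(t)=\sum_d\tilde y_d\,\mathrm e(dt)$ on the training window. Its precision form satisfies
$$|y(0)|^2+\frac1{1-\sigma^2}\sum_{t=1}^{T-1}|y(t)-\sigma y(t-1)|^2\le C\sum_d\Big(1+\frac{|d|^2}\kappa\Big)|\tilde y_d|^2.$$
For the first term this is Cauchy–Schwarz. For the second, complete the sum cyclically, and use Parseval's identity with $|1-\sigma\mathrm e(d)|^2\le(\kappa^2+4\pi^2|d|^2)/T^2$. Thus row $j$ of $Z$ is conditionally circular Gaussian, with covariance at least
$$\frac{c_0}b\operatorname{diag}\Big(\big(1+|l-j|^2/\kappa\big)^{-1}\Big)_l.$$
This gives the conditional density bound. For the unconditional bound, note that $g_j$ equals $(T^{-1}\sum_{t<T}\sigma^t)z_j(0)$ plus an independent term, and apply (8).

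Put $w=w_j'$. Conditionally on $\mathcal F_j$, row $j$ has the law of a sum of two independent Gaussian vectors. The first has independent circular entries of variance $\varsigma^2=c_0\kappa/(bw^2)$ on $I(j,w)$ and vanishes elsewhere. Condition also on the second.

Return to the time domain by writing $\sqrt{2/T}\,(z_j(t))_t=v+iv'$ with $v,v'\in\mathbb R^T$. The projector $P_j$ becomes a real projector $P'$, and the Schur complement formula gives
$$q_j=\operatorname{tr}\big([v,v']^{\mathsf T}P'[v,v']\big)^{-1}.$$
Let $\chi$ be the projector onto the Fourier modes in $I(j,w)$. The vectors $v,v'$ both have covariance $\varsigma^2\operatorname{Re}\chi$. Their cross-covariance is the skew matrix $\pm\varsigma^2\operatorname{Im}\chi$.

The matrix $P'(\operatorname{Re}\chi)P'$ has norm at most $1$, rank at most $6w$, and trace at least $w/(4b)$. Hence at least $w/(8b)$ of its eigenvalues are at least $1/(48b)$. A skew form always vanishes on a subspace of at least half the dimension. So the span of the corresponding eigenvectors contains a subspace $\mathcal U$, of dimension $k\ge w/(16b)\ge b/16$, on which $\operatorname{Im}\chi$ vanishes as a bilinear form.

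The projections of $v$ and $v'$ onto $\mathcal U$ are independent Gaussians with covariance at least $\varsigma^2/(48b)$ times the identity. Replacing $P'$ by the projector onto $\mathcal U$ can only increase $q_j$. The resulting trace is the sum of the inverse squared distances from each projection to the line spanned by the other. Each squared distance stochastically dominates $\varsigma^2/(48b)$ times a chi-square variable with $k-1$ degrees of freedom. For large $b_0$, the conditional $L^{56}$ norm of $q_j$ is therefore at most $Cb/(\varsigma^2k)\le Cb^3w/\kappa$. ∎

In particular, $\mathcal V<\infty$.

### C.5. Conclusion

**Large weights.** Put $M_j=b^3w_j'/\kappa$. Then $\Omega_j^+q_j\le\kappa^{-2}M_j(\Omega_j^+)^2+\kappa^2q_j^2/M_j$. Lemmas 4 and 5 give
$$\mathrm E\sum_j\Omega_j^+q_j\le C\kappa b^3\,\mathrm E\sum_jw_j\big(1+\kappa^{-4}(\Omega_j^+)^2\big)\le C\kappa b^5\mathcal V.\tag{15}$$
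By Lemma 3,
$$\mathrm E\sum_{j:\,\Omega_j\le b}\beta_j\le C\kappa b\,\mathcal V.\tag{16}$$

**Exceptional oscillators.** Let $\mathcal E_j=\{p_j>b^{-8}\}\cup\{w_j'>b^2\}$, an event in $\mathcal F_j$. By (11),
$$\mathrm P(p_j>b^{-8})\le\mathrm P(\Omega_j>b)+b^8\,\mathrm E[\beta_j\mathbf 1_{\Omega_j\le b}].$$
Together with (12), (16) and Lemma 4, this gives
$$\mathrm E\sum_jw_j'\mathbf 1_{\mathcal E_j}\le C\kappa b^{11}\mathcal V.\tag{17}$$

We bound $\mathrm E\sum_jq_j\mathbf 1_{\mathcal E_j}$ in three cases.

- If $\Omega_j>b$, the contribution is at most $C\kappa b^5\mathcal V$, by (15).
- If $\Omega_j\le b$ and $|g_j|>b^{-16}$, then $q_j\le b^{32}(4+2\beta_j)$ by (11). By (16) and (17), the contribution is at most $C\kappa b^{43}\mathcal V$.
- The event $|g_j|\le b^{-16}$ has conditional probability at most $Cb^{-31}$ given $\mathcal F_j$. By conditional Cauchy–Schwarz, Lemma 5 and (17), the contribution is at most $Cb^{-31/2}\,b^3\kappa^{-1}\cdot\kappa b^{11}\mathcal V=Cb^{-3/2}\mathcal V$.

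Since $\kappa=b^{-50}$, we obtain
$$\mathrm E\sum_jq_j\mathbf 1_{\mathcal E_j}\le C\mathcal V/b.\tag{18}$$

**Regular oscillators.** Let $Z_j$ and $B_j$ denote the rows $\pm j$ of $Z$ and $B$. Then $q_j=\operatorname{tr}(Z_jP_jZ_j^*)^{-1}$, and
$$Z_jP_jF_j=\operatorname{diag}(g_j,\bar g_j)\,F_j^*P_jF_j+B_jF_j-B_j(I-P_j)F_j.$$
Outside $\mathcal E_j$, the least singular value of $Z_jP_j$ is therefore at least
$$(1-b^{-8})|g_j|-\theta_j,\qquad\theta_j\equiv|Z_{j,-j}|+b^{-4}\|B_j\|.$$
The variable $\theta_j$ is a seminorm of $G$. By (6) and (10), $\mathrm E\theta_j^2\le C\kappa b^{-8}=Cb^{-58}$. Hence $\mathrm P(\theta_j>b^{-28})\le Ce^{-c_0b^2}$.

Let $\mathcal A_j=\{\theta_j\le b^{-28},\ |g_j|\ge4b^{-28}\}$. On $\mathcal A_j\setminus\mathcal E_j$ we have $q_j\le8|g_j|^{-2}$. Since $g_j$ has bounded density in the plane,
$$\mathrm E[q_j\mathbf 1_{\mathcal A_j\setminus\mathcal E_j}]\le C\log b,\qquad\mathrm P(\mathcal A_j^c)\le Cb^{-56}.$$
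Outside $\mathcal E_j$ we have $w_j'=b^2$, so Lemma 5 bounds the $L^{56}$ norm of $q_j\mathbf 1_{\mathcal E_j^c}$ by $Cb^{55}$. Hölder's inequality gives
$$\mathrm E[q_j\mathbf 1_{\mathcal E_j^c\cap\mathcal A_j^c}]\le Cb^{55}(b^{-56})^{55/56}=C.$$

Summing over $j$ and adding (18), we find $\mathcal V\le Cn\log b+C\mathcal V/b$. As $\mathcal V$ is finite and $b\ge b_0$ is large, (9) follows. Finally, $b\le\max\{2b_0,4T/(T-n)\}$, which proves the theorem. ∎
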